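# The Computational Price of Joint Privacy in Sparse Linear Bandits with Low-Rank Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed $s$-sparse linear bandits with Gaussian contexts in dimension $d$, a polynomially bounded parameter and no eigenvalue condition. Under $(\epsilon,\delta)$-joint differential privacy, exhaustive search learns within $\tilde O(s/\epsilon)$ decisions. We show that a broad class of efficient algorithms cannot, unless $k$-Clique is fixed-parameter tractable by randomized algorithms. These algorithms run in time $d^C$ with $C$ independent of $s$, and choose each action from at most $d^{1/8}$ linear measurements of the current context. Their internal estimates may be dense and need not be private.

For horizons $1/\epsilon\le n\le d^{1/8}$, $\delta=n^{-3}$ and $B$ episodes fixed in advance, their regret stays linear until $n$ reaches $\epsilon^{-3/2}+\epsilon^{-2}/B$, up to powers of $\log d$. On the hard instances, an efficient private algorithm that knows their public structure matches this threshold, and a non-private one has regret $O(\log d)$. Under the same hypothesis, efficient private estimation of the parameter by any vector fails with $\tilde\Theta(d^{1/5}/\epsilon)$ samples.

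## 1 Introduction

Private sparse bandit algorithms usually fit a linear model a few times, privatize the fit, and act greedily. Their regret bounds contain a privacy term of order $\mathrm{poly}(s,\log d)/\epsilon$ (Chakraborty et al., 2024). Anonymous (2025) proposes one polynomial-time procedure of this kind, based on ADMM, for the central and federated models. The bounds stated there impose no lower bound on the eigenvalues of the design, and their privacy term barely depends on the number of clients.

Such guarantees suggest that privacy adds no computational difficulty to sparse bandits. Joint privacy makes this especially plausible, because it constrains only the actions. The server may keep an arbitrary non-private model.

**Example 1.1.** *Several laboratories share a library of highly redundant assays. Some assays are disturbed by batch effects of different strengths. A server can find them from a few samples and build a dense predictor from the rest. The decisions of that predictor on unusual inputs, however, reveal which assays were discarded, and hence reveal something about the samples. A sparse predictor would leak far less, but it may be hard to find.*

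*If a sparse bandit problem is easy without privacy, can an efficient algorithm solve it privately at the statistical price $1/\epsilon$?*

**Table 1:** Number of decisions $n$ at which regret $n/2$ becomes attainable on the family of Section 3. Powers of $\log d$ are omitted and $s$ is constant. The lower bounds assume Assumption 2.1, $\delta=n^{-3}$, $1/\epsilon\le n\le d^{1/8}$ and policies of rank at most $d^{1/8}$.

| | Central (update at every round) | Federated ($B\ge2$ episodes) |
|---|---|---|
| Non-private, efficient | $\tilde O(1)$ | $\tilde O(1)$ |
| Private, exhaustive search | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| Private, efficient | $\tilde\Theta(\epsilon^{-3/2})$ | $\tilde\Theta(\epsilon^{-3/2}+\epsilon^{-2}/B)$ |

**Our Contributions:** Under a worst-case hypothesis on $k$-Clique, the answer is negative for low-rank policies.

1. Theorem 3 proves the lower bounds of Table 1. It uses privacy of the actions only, and places no limit on the information held in the learner's model.
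2. Theorem 2 matches both exponents and the dependence on $B$ on the hard family. It also shows that the family is easy without privacy.
3. Theorem 4 treats regression with a released estimate. There the cost of efficiency is polynomial in $d$, even for $\epsilon=1$.

Earlier work is reviewed in Appendix A.

## 2 Model and Preliminaries

**Central Model:** At round $t\in[n]$, a context $x_t\sim N(0,\Sigma)$ in $\mathbb R^d$ arrives independently. The two arms have features $x_t$ and $-x_t$. Action $a_t\in\{\pm1\}$ earns $a_ty_t$, where $y_t=\langle\theta^*,x_t\rangle+\xi_t$ and $\xi_t\sim N(0,1)$. The learner therefore observes the whole *record* $(x_t,y_t)$, and exploration plays no part in our lower bounds.

Write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The class $\mathcal C(d,s)$ consists of the instances with
$$\Sigma\preceq I,\qquad \|\theta^*\|_0\le s,\qquad \|\theta^*\|_1\le d^4,\qquad \|\theta^*\|_\Sigma=1 .$$
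The regret is $\sum_t\mathbb E\big[|\langle\theta^*,x_t\rangle|-a_t\langle\theta^*,x_t\rangle\big]$. Random play has regret $\sqrt{2/\pi}\,n\approx0.8n$.

**Federated Model:** There are $M$ synchronized clients, $T$ time slots and a trusted server. We list the $n=MT$ decisions slot by slot. The following definition covers both models.

**Definition 1 (Episodes and rank).** An algorithm has *$B$ episodes and rank $r$* if $[n]$ is split in advance into $B$ intervals and $a_t=\pi_t(\Theta_tx_t)$. Here $\Theta_t\in\mathbb R^{r\times d}$ and $\pi_t:\mathbb R^r\to\{\pm1\}$ are computed from the algorithm's coins and the records of earlier intervals.

Taking $B=n$ removes the restriction on updates. Synchronized clients always have $B\le T$.

**Remark 2.1.** Greedy play, linear Thompson sampling, softmax and inverse-gap weighting have rank one. So does LinUCB here, since its bonus is the same for $x$ and $-x$. Any vote among $r$ linear predictors has rank $r$, as does any network with $r$ first-layer units.

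**Privacy:** We use joint differential privacy on the pooled stream.

**Definition 2 (JDP; Shariff and Sheffet, 2018).** An algorithm is $(\epsilon,\delta)$-JDP if, for any two streams that differ only in record $t$ and any event $E$,
$$\Pr[a_{-t}\in E]\le e^\epsilon\Pr[a'_{-t}\in E]+\delta .$$

Acting on $(\epsilon,\delta)$-private broadcasts satisfies this definition. We do not treat the pairwise notion Fed-JDP, which constrains the actions of one other client at a time.

**Computation.** An algorithm reads $\mathrm{poly}(d)$ bits of each past record. It outputs a rational matrix $\Theta_t$ and a circuit $\pi_t$ that reads $\mathrm{poly}(d)$ bits of the exact vector $\Theta_tx_t$.

Throughout, $n,\epsilon,B,r$ are efficiently computable functions of $d$, with $n\le d^{O(1)}$, $1/n\le\epsilon\le1$ and $\delta=n^{-3}$. Asymptotics are as $d\to\infty$ with the clique size $k$ fixed.

**Assumption 2.1.** For every $C$ there is a $k$ such that $k$-Clique on $N$-vertex graphs has no bounded-error randomized algorithm running in time $O(N^C)$.

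This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$ in which the algorithm may depend on $k$.

## 3 Hard Instances: Cliques as Sparse Null Vectors

Fix $k\ge2$ and put $R=104k^3$ and $s=k^2R^{k-1}$.

**Lemma 1.** *From an $N$-vertex graph one can sample, in time $O_k(N^{O(1)})$, a matrix $A$ with entries in $\{0,\pm1\}$. It has $d_0\le sN^{24}$ columns, each with at most $3R$ nonzero entries, and satisfies the following.*

*(a) If the graph has a $k$-clique, then $A\mathbf 1_S=0$ for a nonempty set $S$ of at most $s$ columns.*

*(b) Otherwise, with probability $1-o(1)$, every $w$ with $\|w\|_0\le L:=N^{10}/2$ satisfies $\|Aw\|_1\ge\|w\|_1/k^2$.*

Set
$$d=N^{25},\qquad \kappa=d^{-2},\qquad \tau=n^{-2}d^{-10},\qquad \rho(\omega)=\frac{\tau}{d}\sqrt{e^{2\omega}-1}.$$
Define $W=O(\log d)$ by $\rho(W)=1$.

Each column $j$ of $A$ gives two *live* coordinates, $(j,1)$ and $(j,2)$. Take $m\le d$ directions $v_1,\dots,v_m\in\mathbb R^{2d_0}$ and strengths $\omega\in[0,W]^m$. With independent standard Gaussian scalars $f,\zeta_i$ and vectors $g,z$, let
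$$u=A^\top g+\kappa f\mathbf 1,\qquad \tilde x=(u,u)+\tau z+\sum_{i=1}^m\rho(\omega_i)\zeta_iv_i. \tag{1}$$
The context $x$ is $\tilde x/d^2$, padded with zeros to length $d$.

Suppose that the graph has a $k$-clique, and let $S$ be as in Lemma 1(a). Call $v$ *regular* if:

- (R1) $\sum_i\|v_i\|_2^2\le d^2$;
- (R2) every $v_i$ vanishes on $S\times\{1,2\}$;
- (R3) $|v_i(j,1)|\le d^3|v_i(j,1)-v_i(j,2)|$ for all $i,j$.

For regular $v$, put
$$\beta=\frac{\tau}{\kappa\sqrt{|S|}},\qquad \theta^*=\frac{d^2\,\mathbf 1_{S\times\{1\}}}{\kappa|S|\sqrt{1+\beta^2}}.$$
Then, for a standard Gaussian $z'$ independent of $f$,
$$\langle\theta^*,x\rangle=\frac{f+\beta z'}{\sqrt{1+\beta^2}},\qquad \mathbb E(\langle\theta^*,x\rangle-f)^2\le\beta^2. \tag{2}$$
For large $N$ we have $\operatorname{tr}\Sigma\le2/d^2$, so the instance lies in $\mathcal C(d,s)$.

Let $\mathcal H_k$ be the family of all these instances. An algorithm *for $\mathcal H_k$* receives $A$ as public input, but not $S$, $v$ or $\omega$. Its privacy, time, episode and rank bounds must hold for every $A$.

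## 4 Algorithm Design: Exhaustive Search and Monitored Voting

### 4.1 Exhaustive search

Let $\mathcal N$ be the set of $s$-sparse vectors with entries in $[-d^4,d^4]\cap\frac1{sn}\mathbb Z$.

**Algorithm 1.** Given records $(x_i,y_i)$, output $\hat\theta\in\mathcal N$ with probability proportional to $e^{-\epsilon q(\hat\theta)/4}$, where
$$q(\theta)=\max_{\theta'\in\mathcal N}\sum_i\operatorname{sign}\langle\theta'-\theta,x_i\rangle\cdot\operatorname{sign}(y_i-\langle\theta,x_i\rangle).$$

### 4.2 Efficient algorithms for the hard family

**Algorithm 2 (Teacher).**

1. Take $n_0=\Theta(\log d)$ contexts.
2. Keep column $j$ if the empirical mean of $(\tilde x_{j,1}-\tilde x_{j,2})^2$ is at most $4\tau^2$.
3. By linear programming, find $w\ge0$ supported on kept columns, with $Aw=0$ and $\sum_jw_j=1$. Set $w=0$ if none exists.
4. Predict the sign of $\sum_jw_jx_{j,1}$.

**Algorithm 3 (Monitored voting).**

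1. Play at random during a first episode of $\lfloor n/10\rfloor$ rounds. Train $J=\lfloor n/(10n_0)\rfloor$ teachers on disjoint groups of its records. Let $p(x)$ be the fraction that predict $+1$.
2. Split the remaining rounds evenly into $B-1$ episodes. On context $x$, play $+1$ with probability $\frac12+4(p(x)-\frac12)$, clipped to $[0.1,0.9]$.
3. Charge each such round the cost $3-10|p(x)-\frac12|$, clipped to $[0,1]$.
4. After each episode, pass the cumulative cost to AboveThreshold (Fact 2), with privacy $\epsilon/2$, sensitivity $10n/J$ and threshold $H=\Theta(\epsilon^{-1}\log^2d)$. Once it stops, play at random.

## 5 Privacy and Utility Guarantees

**Theorem 1 (Exhaustive search).** *Let $\Lambda=s\log(2dn)$. Algorithm 1 is $(\epsilon,0)$-private and takes time $(dn)^{O(s)}$. Given $n'\le n$ records from an instance in $\mathcal C(d,s)$, with probability at least $1-2/n$,*
$$\min\{1,\|\hat\theta-\theta^*\|_\Sigma\}=O\big(\sqrt{\Lambda/n'}+\Lambda/(n'\epsilon)\big).$$
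*Greedy play with doubling episodes is $(\epsilon,0)$-JDP and has regret $O(\sqrt{n\Lambda}+\epsilon^{-1}\Lambda\log n)$. With two episodes, regret at most $n/2$ is attained once $n\epsilon/\Lambda$ exceeds an absolute constant.*

**Theorem 2 (Efficient algorithms on $\mathcal H_k$).** *For large $d$ the following hold, in polynomial time with exponent independent of $k$.*

1. *Non-private: following one teacher gives regret $O(\log d)$ on $\mathcal H_k$.*
2. *Private: let $B\ge2$ and $K=\max\{1/\epsilon,\,n/B\}$. If $(n\epsilon)^2\ge K\log^6d$, then Algorithm 3 is $(\epsilon,\delta)$-JDP, has rank at most $n$, and has regret at most $n/2$ on $\mathcal H_k$.*

**Discussion.** Algorithm 3 loses privacy through its actions only when the teachers disagree. It cannot stop at the first disagreement, for two reasons. The contexts that cause disagreement are themselves private, so about $1/\epsilon$ of them must be tolerated. Also, an episode of $n/B$ rounds passes before it can react. These are the two terms of $K$.

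## 6 Lower Bound

**Theorem 3 (Joint privacy).** *Let Assumption 2.1 hold and let $K=\max\{1/\epsilon,\,n/B\}$. Suppose that, for all large $d$,*
$$(n\epsilon)^2\log^6d\le\min\{K,\ d^{2/5}/r\}. \tag{3}$$
*For every $C$ there is a constant $s$ with the following property. Every $(\epsilon,n^{-3})$-JDP algorithm with $B$ episodes, rank $r$ and running time $O(d^C)$ has regret greater than $n/2$ on some instance of $\mathcal C(d,s)$, for infinitely many $d$. This holds even for algorithms for $\mathcal H_k$, with $k$ depending on $C$ and on the exponent in $n\le d^{O(1)}$.*

**Theorem 4 (Released estimates).** *Let Assumption 2.1 hold, and suppose that $n\ge\log^6d$ and $1\le n\epsilon\le d^{1/5}/\log^3d$. For every $C$ there is a constant $s$ with the following property. No $(\epsilon,n^{-3})$-private algorithm running in time $O(d^C)$ can, for all large $d$ and all instances in $\mathcal C(d,s)$, turn $n$ records into a vector $\hat\theta\in\mathbb R^d$ satisfying $\|\hat\theta-\theta^*\|_\Sigma^2\le1/2$ with probability at least $2/3$.*

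**Discussions:** *1. Tightness.* For $n,r\le d^{1/8}$ and large $d$, condition (3) reads
$$n\le\max\Big\{\frac{\epsilon^{-3/2}}{\log^3d},\ \frac{\epsilon^{-2}}{B\log^6d}\Big\}.$$
Theorem 2 matches this on $\mathcal H_k$ up to logarithms, when rank $n$ is allowed. With the logarithmically many episodes of a doubling schedule, efficiency raises the cost from $1/\epsilon$ to $1/\epsilon^2$.

*2. Impact of $M$.* Synchronized clients have $K\ge M$. For $Mr\le d^{2/5}$, the regret is therefore linear when $1/\epsilon\le MT\le\sqrt M/(\epsilon\log^3d)$. This factor $\sqrt M$ appears although the server is trusted.

*3. Long horizons.* Take $r=1$, $\epsilon=d^{-10}$ and $n=\lfloor d^{1/6}/\epsilon\rfloor$. Then (3) holds, while every bound of the form
$$\mathrm{poly}(s,\log d,\log n)\,\big(\|\theta^*\|_1+\sqrt n+1/\epsilon\big)$$
is $o(n)$. The bounds stated in Anonymous (2025) have this form at margin exponent zero. Under Assumption 2.1, an efficient greedy algorithm can meet them only under a further condition, such as an eigenvalue lower bound. Bounded contexts do not suffice: conditioning on $\|x\|_\infty\le1$ changes our streams by $o(1)$ in total variation.

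*4. Why the bound holds.* We insert $m$ probe contexts, the $i$th carrying strong noise along $v_i$. If the population has the same noise, probe $i$ is typical and a good learner answers it well. If the population has none, the learner has never seen $v_i$. A low-rank policy can then answer only through a sparse predictor, which exists only if the graph has a clique. Without a clique, a good learner's answers thus reveal $m$ separate properties of the population. Privacy allows this only when $n\epsilon$ is about $\sqrt m$ or more.

## 7 Conclusion

For low-rank policies and under Assumption 2.1, joint privacy has a computational price that exceeds its statistical price. We determined that price up to logarithms on a family that is easy without privacy. Our results do not cover policies of unrestricted rank, which could try to remove the probe noise by error correction. They also do not cover well-conditioned designs or parameters of constant norm.

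## References

- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Anonymous (2025). Unifying (federated) (private) high-dimensional bandits via ADMM. Submitted to *EWRL*.
- Applebaum, B., Barak, B., and Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. *FOCS*.
- Asi, H., Ullman, J., and Zakynthinou, L. (2023). From robustness to privacy and back. arXiv:2302.01855.
- Bassily, R., Thakkar, O., and Thakurta, A. (2018). Model-agnostic private learning. *NeurIPS*.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*.
- Bhattacharyya, A., et al. (2021). Parameterized intractability of even set and shortest vector problem. *JACM*.
- Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
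- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Bun, M. and Zhandry, M. (2016). Order-revealing encryption and the hardness of private learning. *TCC*.
- Cai, T. T., Wang, Y., and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Chakraborty, S., Roy, S., and Basu, D. (2024). FLIPHAT: Joint differential privacy for high dimensional sparse linear bandits. arXiv:2405.14038.
- Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. *COLT*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.
- Foster, D., Karloff, H., and Thaler, J. (2015). Variable selection is hard. *COLT*.
- Georgiev, K. and Hopkins, S. (2022). Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724.
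- Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents. arXiv:2402.15409.
- Kumar, S., Pandey, S., Sarkar, P., and Tian, K. (2026). On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.
- Li, S., Lin, B., and Liu, Y. (2024). Improved lower bounds for approximating parameterized nearest codeword and related problems under ETH. arXiv:2402.09825.
- Naor, M., Nissim, K., Stemmer, U., and Yan, C. (2023). Private everlasting prediction. *NeurIPS*.
- Shariff, R. and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.
- Wenocur, R. and Dudley, R. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*.
- Zhang, Y., Wainwright, M., and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
- Zhou, X. (2026). A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

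# Appendix

## A Related Work

**Sparse regression.** The worst-case lower bounds of Zhang et al. (2014) and Foster et al. (2015) require a sparse output. For Gaussian designs and dense outputs, Kelner et al. (2024) and Buhai et al. (2024) give evidence for an $s$-versus-$s^2$ sample gap from average-case conjectures. There are known obstacles to deriving improper learning hardness from worst-case assumptions (Applebaum et al., 2008). They do not apply here, because our instances are easy without privacy.

**Privacy and computation.** Bun and Zhandry (2016) separate efficient private and non-private learning using order-revealing encryption. Georgiev and Hopkins (2022) obtain gaps for sparse mean estimation at very small failure probability. Both concern a released hypothesis or estimate. Kumar et al. (2026) prove statistical dimension barriers for private sparse covariance estimation. For dense linear bandits, an additive privacy cost $\tilde O(\mathrm{poly}(d)/\epsilon)$ is attainable efficiently (Zhou, 2026).

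**Techniques.** Theorem 1 is a benchmark obtained by a known method, the exponential mechanism with a regression-depth score; compare Asi et al. (2023). Algorithm 3 builds on private prediction (Dwork and Feldman, 2018; Bassily et al., 2018). Privacy of the queries was studied by Naor et al. (2023).

Lemma 3 is a fingerprinting argument (Bun et al., 2014) in score form (Cai et al., 2023). Sparse noise that spares only sparse linear tests is the idea behind the cryptosystem of Alekhnovich (2003).

Bhattacharyya et al. (2021) and Li et al. (2024) prove constant-gap parameterized hardness for sparse solutions over finite fields. We need a quantitative real version with a polynomial gap, so we prove Lemma 1 directly. Its use of lossless expanders in $\ell_1$ follows the spirit of Berinde et al. (2008).

## B Proof of Lemma 1

**Hash functions.** Let the vertex set be $[N]$, and put $Q=N^{11}$ and $\gamma=13/R=1/(8k^3)$. Draw independent uniform functions $h_1,\dots,h_R:[Q]\times[N]\to[Q]$. Join each $e\in[Q]\times[N]$ to the $R$ points $(c,h_c(e))$.

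Fix a set of $\ell\le N^{10}$ elements and expose its $R\ell$ edges one at a time. Each edge repeats an earlier endpoint with probability at most $\ell/Q\le1/N$. So more than $13\ell$ repeats occur with probability at most $(2^RN^{-13})^\ell$. There are at most $N^{12\ell}$ such sets. With probability $1-o(1)$, therefore, every set of $\ell\le N^{10}$ elements has at least $(R-13)\ell$ neighbors.

On this event, Hall's theorem assigns disjoint sets of $R-13$ neighbors to the members of any list of size at most $N^{10}$. Hence the list has decoders $D_1,\dots,D_R:[Q]\to[Q]\times[N]$ such that each member $e$ satisfies
$$D_c(h_c(e))=e\quad\text{for all but }\gamma R\text{ values of }c. \tag{4}$$

**Columns.** Let
$$I=\{(0,j):1\le j\le k\}\cup\{(i,j):1\le i<k,\ i\le j\le k\},$$
so that $|I|\le k^2$. For each $(i,j)\in I$ and each $\sigma_{-j}\in[R]^{[k]\setminus\{j\}}$, create a table. Its columns are the labels $(p,a,q,b)$ with $p,q\in[Q]$ and $a\in[N]$, where

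- $b=\bot$ if $i=0$;
- $b=a$ if $i=j$;
- $b$ is a neighbor of $a$ if $0<i<j$.

There are at most $s$ tables, each with at most $N^{24}$ labels.

For a vector $w$ and $\sigma\in[R]^k$, let $w_{ij}(\sigma)$ be the restriction of $w$ to the table $(i,j,\sigma_{-j})$, viewed as a signed measure on quadruples. It does not depend on $\sigma_j$. Maps act on signed measures by pushforward, which never increases the $\ell_1$ norm.

**Rows.** Define
$$\mathrm{fwd}_c(p,a,q,b)=(h_c(p,a),q,b),\qquad \mathrm{bwd}_c(p,a,q,b)=(p,h_c(q,a),b),$$
and $\mathrm{tag}(p,a,q,b)=(p,a,q,a)$. The rows of $A$ are the coordinates of the following equations, for every $\sigma$ and all indices for which the tables exist:
$$\mathrm{fwd}_{\sigma_j}w_{ij}(\sigma)=\mathrm{bwd}_{\sigma_{j+1}}w_{i,j+1}(\sigma),\qquad w_{ii}(\sigma)=\mathrm{tag}\,w_{0i}(\sigma).$$
Each column occurs in at most $3R$ rows, with coefficient $\pm1$.

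**Part (a).** Let $a_1,\dots,a_k$ be a clique and put $a_0=\bot$. Set $p_0=q_{k+1}=1$ and
$$p_j=h_{\sigma_j}(p_{j-1},a_j),\qquad q_j=h_{\sigma_j}(q_{j+1},a_j).$$
In table $(i,j,\sigma_{-j})$, select $(p_{j-1},a_j,q_{j+1},a_i)$. This label does not depend on $\sigma_j$. Both sides of the first equation are the point mass at $(p_j,q_{j+1},a_i)$, and the second equation also holds.

**Part (b).** Suppose that $\|w\|_0\le L$ and $\|Aw\|_1<\|w\|_1/k^2$. We find a clique.

Take decoders for the list of all pairs $(p,a)$ and $(q,a)$ occurring in the support of $w$. For a family of measures $\mu(\sigma)$, write $\|\mu\|=\sum_\sigma\|\mu(\sigma)\|_1$. Let $Z=\max_I\|w_{ij}\|$ and $Y=\|w_{01}\|$. Since $\sum_I\|w_{ij}\|=R\|w\|_1$, we have $Z>0$ and $\|Aw\|_1\le\gamma Z$. Put $\Delta=3\gamma Z$.

Let $\mathrm{next}_j$ be $\mathrm{fwd}_{\sigma_j}$ followed by the map $(p,q,b)\mapsto(p,a',q',b)$, where $(q',a')=D_{\sigma_{j+1}}(q)$. This last map inverts $\mathrm{bwd}_{\sigma_{j+1}}$ whenever decoding succeeds. Since $w_{i,j+1}$ does not depend on $\sigma_{j+1}$, (4) gives
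$$\|\mathrm{next}_jw_{ij}-w_{i,j+1}\|\le\|Aw\|_1+2\gamma\|w_{i,j+1}\|\le\Delta. \tag{5}$$
Symmetrically, decoding with $D_{\sigma_j}$ maps $w_{0,j+1}$ to within $\Delta$ of $w_{0j}$. Hence
$$\|w_{0j}\|\ge Y-k\Delta. \tag{6}$$

Let $\Phi_{ij}$ apply $\mathrm{next}_1,\dots,\mathrm{next}_{j-1}$ in order, inserting $\mathrm{tag}$ at position $i$ if $i\ge1$. It has at most $k$ steps. By (5) and the tag equations,
$$\|\Phi_{ij}w_{01}-w_{ij}\|\le k\Delta. \tag{7}$$
In particular, $Y\ge Z-k\Delta$.

For a seed $\sigma$ and a label $\lambda$, let $a_j(\sigma,\lambda)$ be the second entry of $\Phi_{0j}\lambda$. Fix $1\le i<j\le k$. The quadruple $\Phi_{ij}\lambda$ has the same first three entries as $\Phi_{0j}\lambda$, and its fourth entry is $a_i(\sigma,\lambda)$. Thus (6) and (7) give
$$\|\Phi_{ij}w_{01}\|\ge\|\Phi_{0j}w_{01}\|\ge Y-2k\Delta.$$
The measure $w_{ij}$ is supported on quadruples whose second and fourth entries are adjacent. By (7), the part of $\Phi_{ij}w_{01}$ on such quadruples has norm at least $Y-3k\Delta$. So the pairs $(\sigma,\lambda)$ for which $a_i$ and $a_j$ are not adjacent have $|w_{01}|$-mass at most $3k\Delta$.

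Finally,
$$\binom k2\,3k\Delta+k\Delta\le2k^3\Delta=\tfrac34Z<Z.$$
The total bad mass over all $i<j$ is therefore less than $Y$. Some $(\sigma,\lambda)$ is good for every pair, and it yields a $k$-clique. ∎

## C Proof of Theorem 1

The score $q$ has sensitivity $2$ and $\log|\mathcal N|=O(\Lambda)$. Privacy follows from Fact 1.

Choose $\theta^\circ\in\mathcal N$ with $\|\theta^\circ-\theta^*\|_\Sigma\le1/n$. Let $\Psi(t)=\mathbb E\operatorname{sign}(t+\xi)$ for $\xi\sim N(0,1)$. This function is odd and $1$-Lipschitz. A summand of $q(\theta)$ has mean
$$\mathbb E\big[\operatorname{sign}\langle\theta'-\theta,x\rangle\,\Psi(\langle\theta^*-\theta,x\rangle)\big].$$
For $\theta=\theta^\circ$, this is at most $1/n$. For $\theta'=\theta^\circ$, it is at least
$$\mathbb E\Psi(|\langle\theta^\circ-\theta,x\rangle|)-1/n\ \ge\ c\min\{1,\|\theta^\circ-\theta\|_\Sigma\}-1/n,$$
with an absolute constant $c>0$.

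By Hoeffding's inequality, with probability $1-1/n$, all $|\mathcal N|^2$ sums are within $O(\sqrt{n'\Lambda})$ of their means. By Fact 1, with probability $1-1/n$, we have $q(\hat\theta)\le q(\theta^\circ)+O(\Lambda/\epsilon)$. These bounds give the estimate.

Greedy play costs at most $2\min\{1,\|\hat\theta-\theta^*\|_\Sigma\}$ per round. Use each episode only to compute the estimate for the next one. Every record then enters one private mechanism, which gives JDP. Summing over doubling episodes gives the regret bound. For two episodes, train on the first $\lfloor n/10\rfloor$ rounds. ∎

## D Proof of Theorem 2

**Teachers.** The Gaussian variable $\tilde x_{j,1}-\tilde x_{j,2}$ has variance
$$2\tau^2+\sum_i\rho(\omega_i)^2(v_i(j,1)-v_i(j,2))^2 .$$
For a suitable $n_0=O(\log d)$, all these variances are estimated within a factor $2$, except with probability $1/(nd)$.

On this event every column of $S$ is kept, by (R2), so $\mathbf 1_S/|S|$ is feasible. Every kept column has variance at most $8\tau^2$. By (R3), the noise $\tilde x_{j,1}-u_j$ in a kept column has standard deviation at most $3d^3\tau$.

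Thus $\kappa^{-1}\sum_jw_j\tilde x_{j,1}$ equals $f$ plus independent Gaussian noise of standard deviation at most $3d^5\tau$. By (2), the teacher disagrees with $\operatorname{sign}\langle\theta^*,x\rangle$ on a fresh context with probability $O(n^{-2}d^{-5})$. This proves part 1.

**Privacy of Algorithm 3.** Changing a training record changes every $p(x)$ by at most $1/J$. Changing a later record changes one cost. So the cumulative costs have sensitivity at most $10n/J=O(\log d)$. By Fact 2, the stopping time is $(\epsilon/2,0)$-private. It does not depend on the actions.

Choose the constant in $H$ so that, except with probability $\delta/2$, all Laplace variables have magnitude less than $H/2$. On this event the monitor does not stop at cost zero, and it has stopped by the first check with cost at least $2H$. The number of rounds of cost one before stopping is then at most
$$K_0=2H+\lceil n/(B-1)\rceil=O(K\log^2d).$$

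Fix neighboring streams, and fix a stopping time that satisfies this bound on the first stream. Given the stopping time, the actions are independent. If a later record was changed, all other actions have the same laws on both streams.

Suppose instead that a training record was changed. The laws of an action can differ only if $|p(x)-\frac12|\le0.1+1/J\le0.2$, and such a round has cost one. Its log-likelihood ratio has magnitude at most $40/J$. By Fact 3, the actions are $(\epsilon/2,\delta/2)$-indistinguishable once $J\epsilon$ exceeds a constant times $\sqrt{K_0\log(2/\delta)}$. This holds because $J=\Theta(n/\log d)$ and $(n\epsilon)^2\ge K\log^6d$.

Summing over stopping times, and charging $\delta/2$ for those that violate the bound, gives $(\epsilon,\delta)$-JDP.

**Utility.** With probability $1-o(1)$, all teachers are correct in all later rounds and the monitor never stops. Each later action is then wrong with probability $0.1$. The regret is at most $\sqrt{2/\pi}\,(0.1+0.2)n+o(n)<n/2$. The policy depends on $J\le n$ linear measurements. ∎

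## E Proof of Theorem 3

Suppose that an algorithm has regret at most $n/2$ on $\mathcal H_k$ for all large $d$. Put
$$m=\lceil(n\epsilon)^2\log^3d\rceil,\qquad \eta=\frac1{m\log d}.$$
Since $n\epsilon\ge1$, we have $K\le n$. Together with (3) and $L=d^{2/5}/2$, this gives
$$n\ge\log^6d,\qquad m\le\frac{2K}{\log^3d},\qquad \frac{\eta L}{2}\ge\frac{r\log^2d}{8}. \tag{8}$$

### E.1 The reduction

Given a graph, perform the following experiment.

1. Sample $A$ by Lemma 1.
2. Let the entries of $v_1,\dots,v_m$ be independent. Each is $N(0,1)$ with probability $\eta$ and zero otherwise.
3. Set $\omega_1=W$, and draw $\omega_2,\dots,\omega_m$ independently and uniformly from $[0,W]$.
4. Run the algorithm on $n$ independent contexts from (1), with labels $y_t=f_t+\xi_t$.
5. Return $V=\frac1n\sum_ta_tf_t$.

No clique is needed to run the experiment. The bits read by the algorithm can be sampled with total variation error $o(1)$ in polynomial time.

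We show that $\mathbb EV\ge0.29$ if the graph has a $k$-clique, and that $\mathbb EV\le o(1)$ otherwise. Since $\mathbb EV^2\le1$, a constant number of repetitions then decides $k$-Clique. The running time is $O_k(N^{C'})$, with $C'$ independent of $k$. For a suitable $k$, this contradicts Assumption 2.1.

### E.2 Graphs with a clique

The directions are regular with probability $1-o(1)$. Indeed, (R1) follows from Markov's inequality, and (R2) fails with probability at most $2sm\eta=o(1)$. A constraint in (R3) can fail only when both entries are nonzero. Their ratio is then Cauchy, so the constraint fails with probability at most $d^{-3}$. There are at most $d^2$ constraints.

Fix a regular $v$ and any $\omega$. Replace the labels by $\langle\theta^*,x_t\rangle+\xi_t$. By (2), the joint laws of all latent variables and labels, before and after this change, have KL divergence at most $n\beta^2/2=o(1)$. Since $V$ has second moment at most one under both laws, its mean changes by $o(1)$.

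The new stream is an instance of $\mathcal H_k$. The regret guarantee and (2) give
$$\mathbb EV\ge\sqrt{2/\pi}-\tfrac12-o(1)\ge0.29 .$$

### E.3 Graphs without a clique

Fix $A$ satisfying Lemma 1(b), which happens with probability $1-o(1)$. Let $\mu_t=\mathbb E[a_tf_t]$ in the experiment above.

If $K=1/\epsilon$, cut $[n]$ into blocks of $m$ rounds. Otherwise cut each episode into such blocks. By (8), at most $2n/\log^3d$ rounds are left over. It suffices to prove, uniformly over blocks $\{t_1,\dots,t_m\}$, that
$$\frac1m\sum_i\mu_{t_i}\le o(1). \tag{9}$$

Fix a block. In the *probed stream* with parameters $(v,\omega)$, record $t_i$ is generated with $\omega_i$ replaced by $W$. All other records are generated with $\omega$. Labels are always $f_t+\xi_t$. Define
$$F_i(v,\omega)=\mathbb E[a_{t_i}f_{t_i}\mid v,\omega].$$
Let $\bar F_i(c)$ be its average when $\omega_i=c$, the other strengths are uniform on $[0,W]$, and $v$ is drawn as in step 2. The next three lemmas imply (9).

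**Lemma 2.** $|\bar F_i(W)-\mu_{t_i}|=o(1)$.

*Proof.* When $\omega_i=W$, record $t_i$ has its usual law. After exchanging the indices $1$ and $i$, the parameters have the law used in the reduction. The two experiments thus differ only in the other $m-1$ probes.

If the block lies within one episode, those probes do not affect $a_{t_i}$.

Otherwise $K=1/\epsilon$. Replace the other probes one at a time by ordinary records. For fixed streams, JDP shows that each replacement changes $\Pr[a_{t_i}=1]$ by at most $e^\epsilon-1+\delta\le3\epsilon$. The total change in $\mathbb E[a_{t_i}f_{t_i}]$ is at most $6m\epsilon$, which is $o(1)$ by (8). ∎

**Lemma 3.** $\frac1m\sum_i\big(\bar F_i(W)-\bar F_i(0)\big)\le o(1)$.

*Proof.* Condition (R1) fails with probability $o(1)$ and $|F_i|\le1$, so we may fix $v$ satisfying (R1). Then
$$\Gamma=\tau^2I-(\tau/d)^2\sum_iv_iv_i^\top\succeq0 .$$
The noise terms in (1) have the same joint sum, in law, as
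$$z^\circ+\sum_i\alpha_iv_i,\qquad z^\circ\sim N(0,\Gamma),\qquad \alpha_i\sim N\big(0,(\tau/d)^2e^{2\omega_i}\big),$$
with all variables independent. In this representation, $\omega$ enters only through the amplitudes $\alpha_{t,i}$. The law of $\alpha_{t_i,i}$ is pinned at strength $W$.

For $t\ne t_i$, the score of $\alpha_{t,i}$ with respect to $\omega_i$ is
$$X_{t,i}=\frac{\alpha_{t,i}^2}{(\tau/d)^2e^{2\omega_i}}-1 .$$
Set $X_{t_i,i}=0$. The scores are independent, with mean zero and variance at most $2$. Differentiating the Gaussian densities gives
$$\sum_i\frac{\partial F_i}{\partial\omega_i}=\sum_{t=1}^n\mathbb EZ_t,\qquad Z_t=\sum_{i:\,t_i\ne t}a_{t_i}f_{t_i}X_{t,i}. \tag{10}$$

Fix $t$. Condition on all the variables that generate the stream, except the vector $\alpha_t$. Put $\phi^2=\sum_if_{t_i}^2$, which is now fixed. Let $P$ be the law of $(\alpha_t,a_{-t})$. Let $P'$ be its law when the algorithm is instead run with an independent copy of $\alpha_t$.

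By JDP, $P$ and $P'$ are $(\epsilon,\delta)$-indistinguishable. Under $P'$, the actions are independent of the scores, so $Z_t$ has mean zero and second moment at most $2\phi^2$. Under either law, Cauchy–Schwarz bounds its second moment by $2m\phi^2$.

The densities of the two laws satisfy
$$|p-p'|\le(e^\epsilon-1)p'+(p-e^\epsilon p')_++(p'-e^\epsilon p)_+ .$$
Each of the last two terms has mass at most $\delta$, and they are dominated by $p$ and $p'$ respectively. Another use of Cauchy–Schwarz yields
$$|\mathbb E_PZ_t|\le(e^\epsilon-1)\sqrt2\,\phi+2\sqrt{2m\delta}\,\phi\le3\phi\,(\epsilon+\sqrt{m\delta}).$$
Since $\mathbb E\phi\le\sqrt m$, the sum in (10) is at most $3n(\epsilon\sqrt m+m\sqrt\delta)$.

Now average over $\omega$ uniform on $[0,W]^m$, and apply the fundamental theorem of calculus in each coordinate. After averaging over $v$,
$$\frac1m\sum_i\big(\bar F_i(W)-\bar F_i(0)\big)\le3W\Big(\frac{n\epsilon}{\sqrt m}+n\sqrt\delta\Big)+o(1).$$
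This is $o(1)$, because $W=O(\log d)$, $n\epsilon/\sqrt m\le\log^{-3/2}d$ and $n\sqrt\delta=n^{-1/2}\le\log^{-3}d$. ∎

**Lemma 4.** $|\bar F_i(0)|=o(1)$.

*Proof.* Since $\rho(0)=0$, no record other than $t_i$ involves $v_i$. Condition on $\omega$, the other directions, the earlier records and the algorithm's coins. This fixes the policy $(\Theta,\pi)$ of round $t_i$ and leaves the law of $v_i$ unchanged.

Let $U$ be the row space of $\Theta$, restricted to the live coordinates. Let $G$ be the support of $v_i$. By Fact 4, there are at most $(d+1)^r$ sets of the form $\{\ell:\theta_\ell\ge1\}$ with $\theta\in U$. By (8), the probability that $G$ misses one such set of size at least $L/2$ is at most
$$(d+1)^re^{-\eta L/2}=o(1).$$
Condition on a support $G$ that meets all of them. Condition also on the variable $\zeta_i$ of the probe. With probability $1-o(1)$, it satisfies $|\zeta_i|\ge d^{-1/2}$.

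For $\theta\in U$, put $w_j=\theta_{j,1}+\theta_{j,2}$. The nonzero entries of $v_i$ are still independent standard Gaussians. So $f$ and $\tilde x$ are jointly Gaussian, with
$$|\operatorname{Cov}(f,\langle\theta,\tilde x\rangle)|\le\kappa\|w\|_1,\qquad \operatorname{Var}\langle\theta,\tilde x\rangle\ge\|Aw\|_2^2+\zeta_i^2\|\theta_G\|_2^2. \tag{11}$$

Assume $w\ne0$. Let $c=1/(8Rk^2)$, and call an entry of $w$ *large* if its magnitude is at least $c\|w\|_1/d$. The other entries have total magnitude at most $c\|w\|_1$.

*Case 1: at most $L$ entries are large.* Apply Lemma 1(b) to the large part of $w$. Then
$$\|Aw\|_1\ge\Big(\frac{1-c}{k^2}-3Rc\Big)\|w\|_1\ge\frac{\|w\|_1}{2k^2}.$$
For large $N$, the matrix $A$ has at most $3Rd_0\le d$ nonzero rows. Hence $\|Aw\|_2\ge\|w\|_1/(2k^2\sqrt d)$.

*Case 2: more than $L$ entries are large.* Then more than $L$ entries of $\theta$ have magnitude at least $b=c\|w\|_1/(2d)$, and at least $L/2$ of them share a sign. Since $\pm\theta/b\in U$, the set $G$ contains a coordinate with $|\theta_\ell|\ge b$. Hence $|\zeta_i|\,\|\theta_G\|_2\ge c\|w\|_1/(2d^{3/2})$.

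In both cases, (11) bounds the correlation of $f$ with $\langle\theta,\tilde x\rangle$ by $O(\kappa d^{3/2})=O(d^{-1/2})$. By joint Gaussianity, $\mathbb E[f\mid\Theta x]$ has standard deviation $O(d^{-1/2})$. Therefore $|\mathbb E[f\,\pi(\Theta x)]|=O(d^{-1/2})$. The excluded values of $(G,\zeta_i)$ contribute $o(1)$. ∎

Lemmas 2–4 give (9), and the theorem follows. ∎

## F Proof of Theorem 4

Use the parameters of Appendix E with $r=1$. The first and third inequalities of (8) still hold. Run the estimator on $n$ simulated records. Then append $m$ rounds, play $\operatorname{sign}\langle\hat\theta,x\rangle$ in each, and let $V$ be the average of $a_tf_t$ over these rounds.

Suppose that there is no clique. The appended rounds form one block within one episode, and their actions are jointly private. Lemmas 2 and 4 apply unchanged. In (10), an appended record contributes zero, because its amplitudes affect no other action. So Lemma 3 holds with the same $n$, and $\mathbb EV\le o(1)$.

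Suppose that there is a clique. Pass to the well-specified instance as in Section E.2. Given $\hat\theta$, the expected reward of an appended round is $\sqrt{2/\pi}$ times the correlation between $\langle\hat\theta,x\rangle$ and $\langle\theta^*,x\rangle$, taken to be zero if $\|\hat\theta\|_\Sigma=0$. This correlation is at least $1/\sqrt2$ when $\|\hat\theta-\theta^*\|_\Sigma^2\le1/2$, and it is always at least $-1$. Thus
$$\mathbb EV\ge\sqrt{2/\pi}\Big(\frac{2}{3\sqrt2}-\frac13\Big)-o(1)>0.1 .$$
As before, this decides $k$-Clique in time $O_k(N^{C'})$ with $C'$ independent of $k$. ∎

## G Auxiliary Results

Facts 1–3 can be found in Chapter 3 of Dwork and Roth (2014).

**Fact 1 (Exponential mechanism).** Let $q$ be a score of sensitivity $\Delta$ on a finite set $\mathcal N$. Sampling with probability proportional to $e^{-\epsilon q/(2\Delta)}$ is $(\epsilon,0)$-private. With probability at least $1-\gamma$, the sampled score is at most $\min q+(2\Delta/\epsilon)\log(|\mathcal N|/\gamma)$.

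**Fact 2 (AboveThreshold).** Let $C_1,C_2,\dots$ have sensitivity $\Delta$. Draw $\nu_0\sim\mathrm{Lap}(2\Delta/\epsilon)$ and $\nu_\ell\sim\mathrm{Lap}(4\Delta/\epsilon)$ independently. The first index $\ell$ with $C_\ell+\nu_\ell\ge H+\nu_0$ is $(\epsilon,0)$-private.

**Fact 3 (Advanced composition).** For any $\delta'>0$, the products of $K_0$ pairs of $(\epsilon_0,0)$-indistinguishable distributions are $(\epsilon',\delta')$-indistinguishable, where
$$\epsilon'=\epsilon_0\sqrt{2K_0\log(1/\delta')}+K_0\epsilon_0(e^{\epsilon_0}-1).$$

**Fact 4 (Wenocur and Dudley, 1981; Sauer's lemma).** If $U\subseteq\mathbb R^d$ is a subspace of dimension at most $r$, the sets $\{\ell:\theta_\ell\ge1\}$ with $\theta\in U$ form a class of VC dimension at most $r$. Hence there are at most $(d+1)^r$ of them.
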